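\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\gbar}{\overline{\mathbf{g}}}
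\newcommand{\sgn}{\operatorname{sgn}}

\title{Shuffled Model of Federated Learning:\\ A Short Proof of the Privacy, Communication, and Accuracy Trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated empirical risk minimization in which randomly chosen clients send compressed, locally private gradients through a shuffler. Girgis, Data, Diggavi, Kairouz, and Suresh bounded the privacy loss, the communication, and the excess risk of this procedure, called CLDP-SGD. We give a short, self-contained proof of their theorem. The original privacy analysis stacks a shuffling theorem, a combinatorial theorem on two-level sampling, and strong composition. We replace the three by one moment computation. After a suitable conditioning, the output law of a round dominates a constant multiple of a product measure. Changing one record changes its density with respect to that measure by a sum of small martingale differences, and Hoeffding's inequality then gives the result. The argument needs no lower bound on the number of clients per round, and it saves a logarithmic factor. We also obtain the local randomizers for all $\ell_p$ geometries from a single biased coin flip.
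\end{abstract}

\section{Introduction}\label{sec:intro}

In the federated learning problem studied here, $m$ clients hold $r$ records each, so there are $n=mr$ records in all. Client $i$ holds $z_{i1},\ldots,z_{ir}$. A server seeks to solve
\begin{equation}\label{eq:erm}
\min_{\theta\in\calC}\ F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^m\sum_{j=1}^r f(\theta;z_{ij}),
\end{equation}
over a closed convex set $\calC\subset\bbR^d$. It faces three restrictions: {\sf (i)} every record must stay private, {\sf (ii)} messages must be short, and {\sf (iii)} only $k$ of the clients take part in a round. The CLDP-SGD algorithm of Girgis et al.~\cite{GDDKS20} meets these restrictions by sampling clients, sampling records at each chosen client, randomizing and compressing the gradients, and shuffling the messages. Their main theorem \cite[Theorem~1]{GDDKS20} bounds its privacy loss, communication, and excess risk.

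Most of the difficulty is in the privacy bound. The original proof first quotes the shuffling theorem of \cite{BBGN19} for the $k$ messages of a round. Sampling clients and then records does not produce a uniform subset of the dataset, so the proof next establishes a special subsampling theorem by two double-counting arguments. Finally it quotes strong composition.

We show that none of these theorems is needed. The proof given here has the following parts.
\begin{itemize}
\item One short lemma (Lemma~\ref{lem:round}) accounts for client sampling, record sampling, and shuffling together. It reduces a round to a sum of $k$ martingale differences, each of size $\calO(\eps_0/n)$ when the local privacy parameter $\eps_0$ is bounded. Here a factor $1/r$ is the weight of one record within its client, and a factor $1/m$ is the chance that this client sent a given message. The resulting moment bound multiplies over the rounds.
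\item One biased coin flip gives the randomizers for all $\ell_p$ balls (Theorem~\ref{thm:mean}). For $p\in\{1,\infty\}$ they are those of \cite{GDDKS20}. For the other values of $p$, a product formula replaces a two-stage construction and uses fewer bits. The main theorem is proved for every randomizer with the required properties, so it does not depend on this replacement.
\item The communication and convergence bounds follow from known short arguments, which we give in full. No result from the literature on privacy or optimization is used without proof.
\end{itemize}

\subsection{Related Work}

\subsubsection{Communication-Privacy Trade-offs}
The $\ell_1$ and $\ell_\infty$ randomizers below are from \cite{GDDKS20}, where the former was modeled on Hadamard response \cite{ASZ19}. For the Euclidean ball, \cite{GDDKS20} composes the mechanism of Duchi et al.~\cite{DJW18} with the quantizer of Mayekar and Tyagi~\cite{MT20}. The idea of encoding a batch by its histogram is also taken from \cite{MT20}. Our Euclidean randomizer uses the complex Riesz product, a classical device that goes back to Salem and Zygmund~\cite{SZ47}; see Blei~\cite[Section~4.4]{Ble14} for Riesz products on the discrete cube. Chen et al.~\cite{CKO20} obtain much shorter messages in this case by using a deeper tool, Kashin's representation.

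\subsubsection{Privacy Amplification}
The closest earlier work is that of Erlingsson et al.~\cite{EFMRTT19}. From it we take the idea of reducing a shuffle to a single random swap. They go on to bound the posterior law of the swapped position after each message, apply amplification by subsampling to each message, and combine the messages by strong composition. Balle et al.~\cite{BKMTT20} refine that approach. We instead write down the density of all $k$ messages at once, which makes these steps unnecessary and covers both kinds of sampling with no further work. For plain shuffling ($k=m$, $r=1$, one round), our bound has the same order as that of \cite{EFMRTT19}.

Applying Hoeffding's inequality to a sum of density ratios is an idea from the privacy blanket analysis \cite{BBGN19}. There the sum comes from a mixture decomposition of the randomizer and has a binomial number of terms. The simplest earlier proof of amplification by shuffling that we know is the clone argument of Feldman et al.~\cite{FMT21}. It decomposes the randomizer, constructs a post-processing map from a pair of binomial experiments, and bounds the divergence of that pair. Used in \cite{GDDKS20}, it would replace only the first of the three steps described above. These methods and their successors \cite{FMT23,TL26} are sharper than ours for large $\eps_0$.

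\subsubsection{Private Optimization}
Tracking moments of the likelihood ratio over the rounds is standard \cite{ACG16,BS16,Mir17}, and so is the logarithmic saving it brings. Girgis, Data, and Diggavi~\cite{GDD21} carried this out for CLDP-SGD with one record per client. Their proof passes through ternary $|\chi|^\alpha$-divergences and a reduction to special triples of datasets, and it aims at good numerical constants. Our convergence proof is the suffix-averaging argument of Shamir and Zhang~\cite{SZ13}, whose theorem is quoted in \cite{GDDKS20}.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelims} gives the definitions and Section~\ref{sec:main} states the results. Section~\ref{sec:mean} constructs the randomizers. Section~\ref{sec:opt} proves the main theorem, and Section~\ref{sec:disc} comments on the method. The two appendices concern the comparison with \cite{GDDKS20} and are not used in the proofs.

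\section{Preliminaries}\label{sec:prelims}

We write $[m]=\{1,\ldots,m\}$, $\log$ for the binary logarithm, and $\ln$ for the natural one.

\subsection{Differential Privacy}

\begin{defn}[Local Differential Privacy - LDP \cite{KLNRS11}]
A randomizer $\calR$ with finite output set $\calY$ is $\eps_0$-LDP if $\Pr[\calR(\bx)=y]\le e^{\eps_0}\Pr[\calR(\bx')=y]$ for all inputs $\bx,\bx'$ and all $y\in\calY$.
\end{defn}

An output that is impossible for one input is then impossible for all inputs. We remove such outputs from $\calY$.

\begin{defn}[Central Differential Privacy - DP \cite{DR14}]
A mechanism $\calM$ is $(\eps,\delta)$-DP if $\Pr[\calM(\calD')\in\calE]\le e^{\eps}\Pr[\calM(\calD)\in\calE]+\delta$ for every event $\calE$ and all datasets $\calD,\calD'$ that differ in one record.
\end{defn}

Both properties clearly pass to any function of the output.

\subsection{Hoeffding's Inequality}

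\begin{lemma}[\cite{Hoe63}]\label{lem:hoeffding}
If $Z_1,\ldots,Z_k$ are martingale differences with $|Z_i|\le a$, then $\bbE\, e^{\lambda(Z_1+\cdots+Z_k)}\le e^{\lambda^2ka^2/2}$ for all real $\lambda$.
\end{lemma}
\begin{proof}
By convexity, $e^{\lambda Z_i}\le\cosh(\lambda a)+(Z_i/a)\sinh(\lambda a)$. So the mean of $e^{\lambda Z_i}$ given the past is at most $\cosh(\lambda a)\le e^{\lambda^2a^2/2}$. Apply this for $i=k,\ldots,1$.
\end{proof}

\subsection{Compressed and Private Randomizers}

Fix $p\in[1,\infty]$ and $L,\eps_0>0$. Let $\calB_p^d(L)=\{\bx\in\bbR^d:\|\bx\|_p\le L\}$, and put
\[
\kappa=\frac{e^{\eps_0}-1}{e^{\eps_0}+1},\qquad A=L\max\{d^{\frac12-\frac1p},1\}.
\]
Every $\bx\in\calB_p^d(L)$ satisfies $\|\bx\|_2\le A$.

\begin{defn}[Admissible Randomizer]
A randomizer $\calR_p:\calB_p^d(L)\to\calY\subset\bbR^d$ is \emph{$(b,c)$-admissible} if it is $\eps_0$-LDP, $|\calY|\le2^b$, and for every input $\bx$,
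\[
\bbE\,\calR_p(\bx)=\bx,\qquad \bbE\|\calR_p(\bx)-\bx\|_2^2\le cdA^2/\kappa^2 .
\]
\end{defn}

Increasing $b$ or $c$ preserves admissibility.

\section{Main Results}\label{sec:main}

\subsection{Optimization}

The assumptions are those of \cite{GDDKS20}. The set $\calC$ has Euclidean diameter $D$, and $\theta^*$ is a minimizer in \eqref{eq:erm}. Each $f(\cdot\,;z)$ is convex and $L$-Lipschitz for the norm $\ell_g$ dual to $\ell_p$. We write $\nabla f(\theta;z)$ for a fixed choice of subgradient in $\calB_p^d(L)$, so clipping at level $L$ has no effect and is omitted.\footnote{Such a subgradient exists also on the boundary of $\calC$. Take any subgradient of $\theta\mapsto\min_{u\in\calC}\{f(u;z)+L\|\theta-u\|_g\}$, which is a convex $L$-Lipschitz extension of $f(\cdot\,;z)$ to $\bbR^d$.} In each round of Algorithm~\ref{alg}, a given record is used with probability $q=ks/n$. The observer sees all shuffled messages, but not which clients or records were sampled.

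\begin{algorithm}[ht]
\caption{$\calA_{\mathrm{cldp}}$: CLDP-SGD \cite{GDDKS20}}\label{alg}
\begin{algorithmic}[1]
\State Start from a fixed $\theta_1\in\calC$.
\For{$t=1,\ldots,T$}
\State Select a uniformly random set of $k$ clients.
\State Each selected client independently picks a uniformly random set of $s$ of its records.
\State For each picked record $z$, the client sends $\calR_p(\nabla f(\theta_t;z))$, using fresh randomness.
\State The shuffler releases the $ks$ messages in a uniformly random order. Let $\gbar_t$ be their mean.
\State Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\eta_t\gbar_t$ onto $\calC$.
\EndFor
\State Output $\theta_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run $\calA_{\mathrm{cldp}}$ with any $(b,c)$-admissible randomizer. By Theorem~\ref{thm:mean} below, one may take $(b,c)=(\log d+1,\,4)$ if $p\in\{1,\infty\}$ and $(b,c)=(d(\log e+1),\,14)$ otherwise.
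\begin{enumerate}
\item \textbf{Privacy:} Let $s=1$ and $\delta\in(0,1)$. The sequence of all released messages, and hence the output, is $(\eps,\delta)$-DP with
\begin{equation}\label{eq:eps}
\eps=2v+\sqrt{2v\ln(1/\delta)},\qquad\text{where}\quad v=e^{4\eps_0}(e^{\eps_0}-1)^2\,\frac{qT}{n}.
\end{equation}
If $qT<\delta$, it is also $(0,\delta)$-DP. If $qT\ge\delta$, $\eps_0=\calO(1)$, and $\eps_0=\calO\Big(\sqrt{\frac{n\log(2/\delta)}{qT\log(2qT/\delta)}}\Big)$, then
\begin{equation}\label{eq:eps-O}
\eps=\calO\left(\eps_0\sqrt{\frac{qT\log(2/\delta)}{n}}\right)
=\calO\left(\eps_0\sqrt{\frac{qT\log(2qT/\delta)\log(2/\delta)}{n}}\right).
\end{equation}
\item \textbf{Communication:} The expected number of bits that a client sends in a round is at most
\[
\frac km\,s\left(\log e+\log\frac{s+2^b-1}{s}\right).
\]
\item \textbf{Convergence:} Let $G^2=A^2\big(1+\frac{cd}{qn\kappa^2}\big)$ and $\eta_t=\frac{D}{G\sqrt t}$. Then
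\begin{equation}\label{eq:conv}
\bbE F(\theta_T)-F(\theta^*)\le\frac{3DG(2+\ln T)}{2\sqrt T}.
\end{equation}
If $T\ge2$ and $\frac{cd}{qn\kappa^2}=\Omega(1)$, the right side is
\begin{equation}\label{eq:conv-O}
\calO\left(\frac{LD\log(T)\max\{d^{\frac12-\frac1p},1\}}{\sqrt T}\sqrt{\frac{cd}{qn}}\;\frac{e^{\eps_0}+1}{e^{\eps_0}-1}\right).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:opt}.

\begin{remark}[Recovering {\cite[Theorem~1]{GDDKS20}}]\label{rem:recover}
The three conclusions of that theorem are the last bound in \eqref{eq:eps-O}, part~2, and \eqref{eq:conv-O}, with the values of $b$ and $c$ given above. Its statement does not list the conditions $\eps_0=\calO(1)$ and $\frac{cd}{qn\kappa^2}=\Omega(1)$, but its proof assumes both \cite[Sections~5.1 and~5.3]{GDDKS20}. Appendix~\ref{app:conditions} shows that neither can be dropped. The condition $T\ge2$ only excludes $\log T=0$. The explicit bounds \eqref{eq:eps} and \eqref{eq:conv} need none of these conditions. We also do not need the requirement $k\ge e^{2\eps_0}\log(2qT/\delta)$, which the original proof inherits from \cite{BBGN19}.
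\end{remark}

\subsection{Compressed and Private Mean Estimation}

For $p=1$ we assume, as \cite{GDDKS20} does, that $d$ is a power of two.\footnote{Otherwise, use the first $d$ rows of the Hadamard matrix of order $2^{\lceil\log d\rceil}$ in Section~\ref{sec:mean}. This costs less than one extra bit.}

\begin{theorem}\label{thm:mean}
There is a $(\log d+1,\,1)$-admissible randomizer for $p\in\{1,\infty\}$, and a $(d,\,e)$-admissible randomizer for every $p\in[1,\infty]$. They use only private randomness.
\end{theorem}

\section{Compressed and Private Mean Estimation: Proof of Theorem~\ref{thm:mean}}\label{sec:mean}

Suppose that $V$ is a random vector whose law does not depend on $\bx$, and that $\phi=\phi(\bx,V)$ satisfies
\begin{equation}\label{eq:phi}
|\phi|\le1,\qquad \bbE[\phi V]=\bx .
\end{equation}
Draw $V$, then draw a sign $\xi=\pm1$ with probabilities $(1\pm\kappa\phi)/2$, and output $\calR_p(\bx)=\xi V/\kappa$.

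Both probabilities lie between $(1-\kappa)/2$ and $(1+\kappa)/2$, and $(1+\kappa)/(1-\kappa)=e^{\eps_0}$. So the pair $(V,\xi)$ is $\eps_0$-LDP, and therefore so is $\calR_p$. Since $\bbE[\xi\mid V]=\kappa\phi$, the output has mean $\bx$. Its variance is at most $\bbE\|V\|_2^2/\kappa^2$.

It remains to choose $V$ and $\phi$. Let $J$ be uniform on $[d]$ and $\omega$ uniform on $\{-1,1\}^d$. Let $\be_j$ be the standard basis vectors, and let $\bh_j\in\{-1,1\}^d$ be the columns of a Hadamard matrix, so that $\frac1d\sum_j\bh_j\bh_j^{\top}$ is the identity. With $\mathrm{i}=\sqrt{-1}$, the choices are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{ccccc}
\toprule
p & V & \phi & \|V\|_2^2 & |\calY|\\
\midrule
1 & L\,\bh_J & \langle\bh_J,\bx\rangle/L & dA^2 & 2d\\
\infty & Ld\,\be_J & x_J/L & dA^2 & 2d\\
\text{any} & \sqrt e\,A\,\omega & e^{-1/2}\operatorname{Im}\prod_{j=1}^d(1+\mathrm{i}\,x_j\omega_j/A) & e\,dA^2 & 2^d\\
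\bottomrule
\end{array}
\]
In the first two rows, \eqref{eq:phi} is immediate. In the third, the product has modulus
\[
\prod_j(1+x_j^2/A^2)^{1/2}\le e^{\|\bx\|_2^2/(2A^2)}\le\sqrt e,
\]
so $|\phi|\le1$. By independence, $\bbE\big[\omega_l\prod_j(1+\mathrm{i}\,x_j\omega_j/A)\big]=\mathrm{i}\,x_l/A$ for each $l$, so $\bbE[\phi V]=\bx$. The last two columns give the stated values of $c$ and $b$. \qed

\section{Optimization: Privacy, Communication, and Convergence Analyses}\label{sec:opt}

\subsection{Proof of Theorem~\ref{thm:main}: Privacy}

The following lemma describes one round. In the application, $\nu_i$ is the law of a message from client $i$, and $\nu_1'$ is the law for client $1$ after one of its records is changed.

\begin{lemma}\label{lem:round}
Let $1\le k\le m$. Let $\nu_1,\ldots,\nu_m,\nu_1'$ be positive probability mass functions on a finite set $\calY$ such that, pointwise,
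\begin{equation}\label{eq:hyp}
\nu_i\le e^{\eps_0}\nu_j\quad\text{and}\quad|\nu_1'-\nu_1|\le\beta\nu_j\qquad\text{for all }i,j\in[m].
\end{equation}
In the list $(\nu_1,\ldots,\nu_m)$, swap entries $1$ and $I$, where $I$ is uniform on $[m]$. Then draw $\by=(y_1,\ldots,y_k)$ independently from the first $k$ entries. Let $P$ be the law of $\by$, and let $P'$ be its law when $\nu_1'$ replaces $\nu_1$. For every $\lambda\ge0$,
\[
\bbE_P\big[(P'/P)^\lambda\big]\le e^{\lambda^2ka^2/2},\qquad\text{where}\quad a=e^{2\eps_0}\beta/m .
\]
\end{lemma}

\begin{proof}
Put $\gamma=e^{-\eps_0}$, $\Delta=\nu_1'-\nu_1$, and $\bar\nu=\frac1m\sum_i\nu_i$. Define a product measure and weights by
\[
\mu(\by)=\bar\nu(y_1)\,\nu_2(y_2)\cdots\nu_k(y_k),\qquad w_i=\frac{\nu_i(y_1)}{m\,\bar\nu(y_1)}\quad(i\in[m]).
\]
The weights depend only on $y_1$, sum to $1$, and are at most $e^{\eps_0}/m$. Summing over the values $i$ of $I$ gives
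\begin{equation}\label{eq:density}
\frac{P(\by)}{\mu(\by)}=\sum_{i\le k}w_i\frac{\nu_1(y_i)}{\nu_i(y_i)}+\sum_{i>k}w_i,
\qquad
\frac{P'(\by)}{\mu(\by)}=\sum_{i\le k}w_i\frac{\nu_1'(y_i)}{\nu_i(y_i)}+\sum_{i>k}w_i .
\end{equation}
The first expression is a weighted average of numbers that are at least $\gamma$, so $P\ge\gamma\mu$. Subtracting it from the second gives
\[
Z:=\frac{P'-P}{\gamma\mu}=\sum_{i=1}^kZ_i,\qquad Z_i=\frac{w_i\,\Delta(y_i)}{\gamma\,\nu_i(y_i)},\qquad|Z_i|\le a .
\]
Under $\mu$ the $Z_i$ are martingale differences, because $\sum_y\Delta(y)=0$. Indeed, $Z_1=\Delta(y_1)/(\gamma m\bar\nu(y_1))$ with $y_1\sim\bar\nu$. For $i\ge2$, given $y_1,\ldots,y_{i-1}$, the weight $w_i$ is fixed and $y_i\sim\nu_i$.

Now let $\tau=\gamma\mu/P$, which takes values in $(0,1]$. Using $1+x\le e^x$ and then convexity,
\[
(P'/P)^\lambda=(1+\tau Z)^\lambda\le e^{\tau\lambda Z}\le1-\tau+\tau e^{\lambda Z}.
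\]
Multiply by $P$, sum over $\by$, and apply Lemma~\ref{lem:hoeffding}:
\[
\bbE_P\big[(P'/P)^\lambda\big]\le1-\gamma+\gamma\,\bbE_\mu e^{\lambda Z}\le e^{\lambda^2ka^2/2}.\qedhere
\]
\end{proof}

\paragraph{One round.}
Fix datasets $\calD,\calD'$ that differ in one record, held without loss of generality by client $1$. Given $\theta_t$, the message of a selected client $i$ has law
\[
\nu_i(y)=\frac1r\sum_{j=1}^r\Pr\big[\calR_p(\nabla f(\theta_t;z_{ij}))=y\big]
\]
under $\calD$. Under $\calD'$, one term of $\nu_1$ changes, giving $\nu_1'$. For fixed $y$, the probabilities $\Pr[\calR_p(\bx)=y]$ all lie in $[\rho,e^{\eps_0}\rho]$, where $\rho$ is their infimum over $\bx$. Hence \eqref{eq:hyp} holds with $\beta=(e^{\eps_0}-1)/r$. For this $\beta$ we have $a=e^{2\eps_0}(e^{\eps_0}-1)/n$ and $Tka^2=v$.

Selecting $k$ clients and shuffling their messages is the same as ordering all $m$ clients uniformly at random and releasing the messages of the first $k$. We generate the order in two steps. First draw a uniform order $\sigma_t$ among those that start with client $1$. Then swap client $1$ into a uniform position in $[m]$. Every order arises in exactly one way, so the result is uniform. Given $\theta_t$ and $\sigma_t$, the round is therefore the experiment of Lemma~\ref{lem:round}, with clients $2,\ldots,m$ renumbered.

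\paragraph{All rounds.}
It suffices to prove privacy when $\sigma_1,\ldots,\sigma_T$ are released along with the messages. Let $\bbP$ and $\bbP'$ be the laws of this longer transcript under $\calD$ and $\calD'$. The earlier messages determine $\theta_t$, and $\sigma_t$ is drawn independently of the past and of the data. So $\Lambda=\bbP'/\bbP$ is a product of $T$ conditional likelihood ratios, each covered by Lemma~\ref{lem:round}. Integrating out the rounds from last to first gives
\[
\bbE_{\bbP}\,\Lambda^\lambda\le e^{\lambda^2v/2}\qquad(\lambda\ge0).
\]
Take $\eps$ as in \eqref{eq:eps} and $\lambda=\eps/v\ge2$. By Markov's inequality,
\[
\bbP'(\Lambda>e^\eps)\le e^{-(\lambda-1)\eps}\,\bbE_{\bbP}\,\Lambda^\lambda\le e^{-\eps(\eps-2v)/(2v)}\le e^{-(\eps-2v)^2/(2v)}=\delta .
\]
Thus $\bbP'(\calE)\le e^\eps\,\bbP(\calE)+\delta$ for every event $\calE$, which proves \eqref{eq:eps}.

\paragraph{The remaining claims.}
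With the same random choices, the two runs agree unless the changed record is sampled. That has probability at most $qT$, which gives $(0,\delta)$-DP when $qT<\delta$. If $qT\ge\delta$, then $\log(2qT/\delta)\ge1$. The two conditions on $\eps_0$ then give $v=\calO(\eps_0^2qT/n)$ and $v=\calO(\log(2/\delta))$. Hence $\eps=\calO\big(\sqrt{v\log(2/\delta)}\big)$, and \eqref{eq:eps-O} follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}: Communication}

The shuffler discards the order of the messages, so a selected client only has to name the multiset of its $s$ messages. The number of such multisets is
\[
N=\binom{s+|\calY|-1}{s}\le\frac{(s+2^b-1)^s}{s!}.
\]
Two terms of the power series of $e^s$ equal $s^s/s!$, so $s!\ge2(s/e)^s$. Therefore
\[
\lceil\log N\rceil\le\log(2N)\le s\log\frac{e(s+2^b-1)}{s}
\]
bits suffice. A client is selected with probability $k/m$ and otherwise sends nothing. \qed

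\subsection{Proof of Theorem~\ref{thm:main}: Convergence}

Condition on the past and on the $ks=qn$ sampled records. The messages are then independent, and their means have Euclidean norm at most $A$. Hence
\[
\bbE\|\gbar_t\|_2^2\le A^2+\frac{cdA^2}{qn\kappa^2}=G^2 .
\]
All records are equally likely to be sampled. So, given the past alone, $\gbar_t$ has mean $\frac1n\sum_{i,j}\nabla f(\theta_t;z_{ij})$, which is a subgradient of $F$ at $\theta_t$.

The rest is the argument of \cite{SZ13}. Fix $j\in[T]$ and $u\in\{\theta_j,\theta^*\}$, and put $R_t=\bbE\|\theta_t-u\|_2^2\le D^2$. Projection onto $\calC$ does not increase the distance to $u$. Expanding $\|\theta_t-\eta_t\gbar_t-u\|_2^2$ and using convexity, we get for $t\ge j$
\[
\bbE[F(\theta_t)-F(u)]\le\frac{R_t-R_{t+1}}{2\eta_t}+\frac{\eta_tG^2}{2}.
\]
Summation by parts and the bound $\sum_{t=j}^Tt^{-1/2}\le2(\sqrt T-\sqrt{j-1})$ give
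\[
\sum_{t=j}^T\bbE[F(\theta_t)-F(u)]\le\frac{R_j}{2\eta_j}+\frac{DG}{2}\big(\sqrt T-\sqrt j\big)+DG\big(\sqrt T-\sqrt{j-1}\big).
\]
The first term on the right is $0$ if $u=\theta_j$, and it is at most $DG/2$ if $j=1$ and $u=\theta^*$. In both cases the right side is at most
\[
\tfrac32DG\big(\sqrt T-\sqrt{j-1}\big)\le(T-j+1)K,\qquad\text{where}\quad K=\frac{3DG}{2\sqrt T}.
\]
Let $E_t=\bbE F(\theta_t)-F(\theta^*)$, and let $S_j$ be the average of $E_j,\ldots,E_T$. The two cases say that $S_j-E_j\le K$ and $S_1\le K$. Since $(T-j)(S_{j+1}-S_j)=S_j-E_j$ for $j<T$,
\[
E_T=S_T\le K+\sum_{j=1}^{T-1}\frac{K}{T-j}\le K(2+\ln T).
\]
This is \eqref{eq:conv}. If $\frac{cd}{qn\kappa^2}=\Omega(1)$, then $G=\calO\big(\frac A\kappa\sqrt{cd/(qn)}\big)$, which gives \eqref{eq:conv-O} for $T\ge2$. \qed

\section{Discussion}\label{sec:disc}

The privacy of CLDP-SGD comes down to the two formulas in \eqref{eq:density}. They yield a moment bound at every order with no exceptional event. This is why the rounds combine by multiplication and why $k$ may be small. We close with two variants, neither of which is needed for Theorem~\ref{thm:main}.

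\begin{remark}[Arbitrary mini-batch size]
Lemma~\ref{lem:round} also covers $s>1$. Let each selected client split its records uniformly at random into $s$ blocks of sizes $\lfloor r/s\rfloor$ or $\lceil r/s\rceil$, and pick one uniform record from each block. By symmetry this gives a uniform $s$-subset. Reveal the selected clients and the blocks. If client $1$ is not selected, the round has the same law for both datasets. Otherwise, treat the $ks$ blocks as clients that all take part, with $\beta=2s(e^{\eps_0}-1)/r$. This proves \eqref{eq:eps} with $4(m/k)^2v$ in place of $v$. As in \cite[Appendix~A.2]{GDDKS20}, one gets the full amplification when $k=m$.
\end{remark}

\begin{remark}[Large $\eps_0$]
The factor $e^{2\eps_0}$ in Lemma~\ref{lem:round} is a constant in the regime of \eqref{eq:eps-O}, but it is wasteful when $\eps_0$ grows. If $k\le m/2$, it can be replaced by $2$. To see this, start client $1$ in the last position instead of the first, and let $\mu$ be the product of the first $k$ laws before the swap. The swap misses these positions with probability at least $1/2$, so the proof goes through with $\gamma=1/2$ and $w_i=1/m$. We do not know an equally short argument that gives the optimal dependence on $\eps_0$ found in \cite{FMT21,FMT23}.
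\end{remark}

\appendix

\section{Necessity of the Conditions in Remark~\ref{rem:recover}}\label{app:conditions}

In both examples $d=r=s=L=1$, $k=m=n$, $T=2$, $p=\infty$, and $c=4$. The randomizer is that of \cite{GDDKS20}, which is the second row of the table in Section~\ref{sec:mean}.

\paragraph{Privacy.}
Take $\calC=[0,1]$, $\theta_1=0$, $f(\theta;z)=z\theta$ with $z=\pm1$, $\delta=1/4$, and $\eps_0=\ln(10n)$. All conditions for \eqref{eq:eps-O} hold except $\eps_0=\calO(1)$. A record $z$ produces the message $z/\kappa$ with probability $1-1/(10n+1)$, and $-z/\kappa$ otherwise. Since $G\kappa=\sqrt{\kappa^2+4/n}>1$, the output $\theta_2$ equals $1/(G\kappa)$ exactly when all messages of the first round are negative. This event has probability at least $0.9$ if all records are $-1$, and at most $0.1$ if one record is $+1$. So $(\eps,1/4)$-DP forces $\eps\ge\ln6.5$, whereas both bounds in \eqref{eq:eps-O} tend to $0$ as $n\to\infty$.

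\paragraph{Convergence.}
Take $\calC=[-1,1]$, $\theta_1=1$, $f(\theta;z)=|\theta|$, and $\eps_0=1$. As $n\to\infty$, we have $G\to1$, $\eta_1\to2$, and $\gbar_1\to1$ in probability. So $\theta_2\to-1$ in probability and the excess risk tends to $1$, whereas \eqref{eq:conv-O} tends to $0$.

\section{The Two-Stage Randomizer for the Euclidean Ball}\label{app:two-stage}

We check that Theorem~\ref{thm:main} also applies to the composition of the mechanisms of \cite{DJW18} and \cite{MT20}, which \cite{GDDKS20} uses for $1<p<\infty$. The listings of these mechanisms in \cite{GDDKS20} contain misprints; for example, the two probabilities in the quantizer do not sum to one. We therefore fix the radius by unbiasedness and use independent draws in the quantizer.

The first stage outputs $Y=MU$. Here $U$ has density $1+\kappa\frac{\|\bx\|_2}{A}\sgn\langle\bx,u\rangle$ with respect to the uniform law on the unit sphere. The density lies in $[1-\kappa,1+\kappa]$, which gives $\eps_0$-LDP. Let $\alpha=\bbE|u_1|$ for uniform $u$. By rotational symmetry $\bbE U=\alpha\kappa\bx/A$, so $Y$ is unbiased for $M=A/(\alpha\kappa)$. We have $\bbE u_1^2=1/d$ and $\bbE u_1^4=3/(d(d+2))$, so H\"older's inequality gives $\alpha^2\ge(\bbE u_1^2)^3/\bbE u_1^4\ge1/(3d)$. Thus $M^2\le3dA^2/\kappa^2$.

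The second stage averages $N$ independent draws. A draw equals $M\sqrt d\,\sgn(Y_j)\be_j$ with probability $|Y_j|/(M\sqrt d)$ for $j\in[d]$, and $0$ otherwise. This is well defined because $\|Y\|_1\le M\sqrt d$. Given $Y$, the average has mean $Y$ and second moment at most $M^2(1+d/N)$. It is determined by an integer vector $l$ with $\|l\|_1\le N$, and there are at most $\sum_{l\in\mathbb{Z}^d}2^{N-\|l\|_1}=2^N3^d$ such vectors.

The composition is therefore $(N+d\log3,\ 3+3d/N)$-admissible. For $N=d$, the choice in \cite{GDDKS20}, this gives the variance constant $6$ stated there, but our count gives $b=d\log6$, slightly more than $d(\log e+1)$. The choice $N=\lceil d/2\rceil$ gives both $c\le9$ and $b\le d(\log e+1)$ when $d\ge2$. For $d=1$ there are at most three outputs, so the same bounds hold.

\end{document}
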